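# How Fast Can Shuffle-Exchange Be? The Handshake–Traffic Trade-off of Linear Non-Expansive Averaging Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle-Exchange SGD (SESGD) averages models inside random groups of $m$ workers. Each step takes $2(m-1)$ handshakes, and each worker sends about two model vectors. We determine how few handshakes give the same mean-square consensus contraction with traffic of $B$ vectors, for every fixed $B>1$. We consider one-port linear protocols over the reals that preserve the mean and never increase disagreement, with $n\ge m^2$ workers and sufficiently long vectors. If $1/(B-1)$ is not an integer, the optimum is $\lceil 1/(B-1)\rceil(\log_2 m+\log_2\log_2 m)+O(1)$. At a jump $B=1+1/q$, the coefficient of $\log_2m$ is the harmonic mean of $q$ and $q+1$. The budget $B=2$ of SESGD is such a jump: the optimal coefficient is $4/3$, where recursive halving and doubling gives $2$. Coding across coordinates improves the coefficient exactly at $B=3/2,4/3,5/4,\dots$.

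## 1 Introduction

Distributed stochastic gradient descent synchronizes its workers in every iteration, and this costs both bandwidth and latency. Let a layer have size $\mathcal G$, and let the network have bandwidth $\nu$ and latency $t_\tau$. A protocol with $h$ handshakes (communication rounds) and traffic $B$ takes time

$$T_{layer}=B\,\frac{\mathcal G}{\nu}+h\,t_\tau .$$

Ring-AllReduce on $n$ workers has $B\approx2$ and $h\approx 2n$. Yang et al. [1] proposed SESGD, which runs the ring inside freshly shuffled groups of size $m=\sqrt n$. This keeps $B\approx 2$ and lowers $h$ to about $2\sqrt n$.

Other work reduces this cost in two ways. The first is faster exact averaging. Recursive halving and doubling averages a group in $2\lceil\log m\rceil$ handshakes with the traffic of the ring [2, 3]; all logarithms here are binary. Hybrid algorithms spend more traffic to approach $\log m$ handshakes [4, 5], and one-peer exponential graphs reach $\log m$ handshakes with traffic $\log m$ [6]. Bandwidth limits for exact sums are studied in [7, 8], and time–message trade-offs for complete gossip in [9].

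The second way is to give up exactness. Munim and Ramamoorthy [10] showed that an approximate, linearly coded ring on $m$ workers has traffic $1+(m-2)/c$ with $c+m-2$ handshakes, where $c$ is a parameter. They also showed that traffic $1$ is necessary. For fixed $B<2$, their protocol takes $\Theta(m)$ handshakes.

However, SGD does not need any worker to learn a group average. The standard analysis uses only that the mean is preserved and that disagreement contracts. SESGD therefore raises a different question: at traffic $B$, how many handshakes are needed to contract disagreement as well as random groups of size $m$?

We answer this for one-port, linear, non-expansive averaging on $n\ge m^2$ workers. The contributions are as follows.

1. We prove lower bounds that allow arbitrary schedules, negative coefficients and coding across coordinates. The coefficient of $\log m$ is a staircase in $B$, with jumps at $B=1+1/q$.
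2. We construct matching protocols. The gap is an additive $O(1)$ between jumps and $O(\log\log m)$ at the jumps, where the coefficient is $2q(q+1)/(2q+1)$.
3. We also determine the trade-off without coding. Its coefficient differs exactly at the jumps with $q\ge2$.

For the parameters of SESGD, $B=2$ and $m=\sqrt n$, the optimum is $\frac23\log n+O(\log\log n)$ handshakes.

## 2 Background And Motivation

This section fixes the model and the measure of mixing, and explains where the staircase comes from.

### 2.1 Averaging Protocols

Worker $i$ has an input $x_i\in\mathbb R^d$ and computes an output $y_i\in\mathbb R^d$ after $h$ rounds. Let $U=\mathbf 1_n\otimes I_d$, and let $J=UU^\top/n$ be the projector onto consensus. We assume the following throughout.

1. **(One port)** In each round, a worker sends at most one message and receives at most one. Any two workers may communicate.
2. **(Linear)** A message is a list of reals. Messages and outputs are linear functions of the worker's input and the messages it received earlier. The schedule and coefficients do not depend on the inputs. Thus $y=Wx$, where $W$ has $d\times d$ blocks $W_{ij}$.
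3. **(Non-expansive averaging)** $WU=U$, $U^\top W=U^\top$, and $\|W\|_{\rm op}\le1$.

Every nonnegative doubly stochastic mixing matrix satisfies Assumption 3.

The *traffic* is the sum over rounds of the longest message length, divided by $d$. A protocol is *uncoded* if it runs a separate scalar protocol for each coordinate. These scalar protocols may differ, as they do in Ring-AllReduce.

### 2.2 Mixing Quality of Shuffle-Exchange

Define

$$\rho=\frac{\|W\|_F^2}{nd}.$$

This is the average output variance for independent inputs of unit variance. Averaging in groups of size $m$ has $\rho=1/m$. The next lemma is a routine symmetrization; Ryabinin et al. [11] analyze the contraction of random groups.

**Lemma 1.** *Relabel the workers by a uniformly random permutation, and the coordinates by a uniformly random signed permutation. The resulting matrix $\widetilde W$ satisfies, for every $x$,*

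$$\mathbb E\|\widetilde Wx-Jx\|^2=\frac{n\rho-1}{n-1}\|x-Jx\|^2 .$$

*Conversely, if a distribution over protocols contracts every $x$ by a factor of at most $(n/m-1)/(n-1)$ in this sense, then one of its protocols has $\rho\le1/m$.*

Relabeling needs only a shared seed, so matching the contraction of SESGD is equivalent to achieving $\rho\le1/m$. Let $H(B,m,n)$ be the least number of handshakes, over all $d$, of a protocol with traffic at most $B$ and $\rho\le 1/m$. Let $H_{\rm unc}(B,m,n)$ be the same minimum over uncoded protocols.

### 2.3 Overhead of Low Traffic

Informally, every worker must release its input and receive a mixed value. Traffic below $2$ requires messages that do both jobs. At any moment, at most a fraction $B-1$ of the data can belong to workers that have released it and are still waiting. Released data needs about $\log m$ rounds to mix. This suggests $\lceil 1/(B-1)\rceil$ consecutive mixing phases.

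At $B=1+1/q$, a protocol with $q$ phases has almost no traffic left for the mixing itself. It can recover some by giving a small fraction of the coordinates a cheaper and less accurate protocol with $q+1$ phases. Balancing the two errors gives the harmonic mean.

## 3 Relay-Exchange Averaging

We describe two protocols and then state the guarantees. The proofs are in the appendix.

### 3.1 Relay-Exchange

Consider a ring of $S$ workers with scalar inputs $x_0,\dots,x_{S-1}$. Its *head*, worker $0$, holds an already mixed value $z$. Starting from $v_0=z$, worker $j$ outputs $v_j$ and forwards

$$v_{j+1}=(1-\delta)v_j+\delta x_j .$$

When $v_S$ returns, the head computes

$$z'=\frac{v_S-(1-\delta)^Sz}{\delta\mu},\qquad \mu=\sum_{j=0}^{S-1}(1-\delta)^j. \tag{1}$$

For small $\delta$, every output is close to $z$, while $z'$ is a weighted average of the ring's own inputs. Each message has done both jobs.

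Fix integers $p,\lambda\ge1$, $S\ge2$, and $a$ with $2^a\ge\lambda+1$. Let $G$ be a finite abelian group with a list of $p\lambda$ *shifts*, any $\lambda$ consecutive ones having distinct subset sums. Index the workers by

$$(r,j,u,g)\in\Gamma=\mathbb Z_p\times\mathbb Z_S\times\mathbb Z_2^a\times G .$$

Here $r$ is the *class* and $j$ is the position in a ring. Heads with $u=0$ are *leaders*. Put $N=S2^{a+\lambda}$ and $\delta=1/(S\sqrt N)$.

**Algorithm 1: Relay-Exchange for one coordinate**

1. Each ring of class $0$ passes a running sum to its head, which sets $z'$ to the ring mean.
2. For $r=0,\dots,p-1$:
   1. The heads of class $r$ average $z'$ over $u$ into the leaders, along binomial trees ($a$ rounds).
   2. For each of the next $\lambda$ shifts $s$, leader $g$ sends its value to leader $g+s$. Each leader keeps the mean of its own and the received value.
   3. Each leader passes its value to the corresponding leader of class $r+1 \bmod p$. This step is skipped if $p=1$.
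   4. Those leaders broadcast their values to their heads ($a$ rounds). Each head calls its value $z$.
   5. If $r+1<p$, each ring of class $r+1$ performs the exchange (1).
3. Each head of class $0$ passes $z$ around its ring, and worker $j$ outputs $(\mu/S)z+(1-\mu/S)x_j$.

To balance the load, we use $|\Gamma|$ coordinates. For coordinate $\gamma\in\Gamma$, worker $i$ plays the role $i-\gamma$.

**Lemma 2.** *Relay-Exchange is uncoded, satisfies Assumptions 1–3, and has a nonnegative matrix $W$. Moreover,*

$$\rho\le\frac6N,\qquad \text{traffic}\le1+\frac1p+\frac3S,\qquad h\le p(\lambda+2a+1)+(p+1)S .$$

*Its message lengths, divided by $d$, do not depend on $G$.*

### 3.2 Coded Exchange

At a jump we need excess traffic $m^{-\Omega(1)}$, which would make the rings too long. We replace them with a linear code that performs an all-gather and a reduce-scatter in the same messages. Half of the workers enter the old mixed value with a minus sign, so it cancels when the new inputs are summed.

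**Lemma 3.** *Let $q,\lambda\ge1$, $b\ge2$ and $K\in\{2^b,2^b+1\}$. On the workers $G=\mathbb Z_q\times\mathbb Z_K\times\mathbb Z_2^\lambda$ there is a protocol satisfying Assumptions 1–3 with*

$$\rho\le5\cdot2^{-b-\lambda},\qquad \text{traffic}\le1+\frac1q+\frac{\lambda+1}{2^b},\qquad h=q(\lambda+2b+1)+2 .$$

*The traffic bound also holds when copies with both values of $K$ run side by side. In round $t$, worker $i$ sends only to $i+s_t$, and any $\lambda$ consecutive shifts $s_t$ have distinct subset sums. For $q=1$ the protocol is uncoded and $W$ is nonnegative.*

### 3.3 Optimality Guarantee

Consider any protocol with traffic at most $B$. Let $c_t\,nd$ be the total number of reals sent in round $t$, so that $\sum_tc_t\le B$.

A *path* is a sequence of messages in increasing rounds, each sent by the receiver of the previous one. Its *width* is the length of its shortest message. Define

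$$R(s,t)=1+\frac1{nd}\sum_{\substack{\text{nonempty paths}\\ \text{within rounds }s,\dots,t}}\text{width},\qquad \psi(\tau)=\sum_uc_u2^{-|u-\tau|}.$$

In particular, $R(s,t)=1$ if $s>t$.

**Lemma 4.** *Under Assumptions 1–3, for $s\le\tau\le t$,*

$$R(s,t)\le1+2^{t-s}\psi(\tau). \tag{2}$$

*For $\ell\ge0$ and any rounds $u_1,\dots,u_\ell$, not necessarily ordered, put $u_0=1$ and $u_{\ell+1}=h$. Then*

$$1-\ell(B-1)+\sum_{r=1}^\ell c_{u_r}\le2\sum_{r=0}^{\ell}\sqrt{\rho\,R(u_r,u_{r+1})}. \tag{3}$$

**Theorem 1.** *Fix $B>1$, let $m$ be sufficiently large, and let $n\ge m^2$. Under Assumptions 1–3 the following hold, with constants depending only on $B$.*

*(a) If $1/(B-1)$ is not an integer, then $H$ and $H_{\rm unc}$ are both*

$$\Big\lceil\frac1{B-1}\Big\rceil(\log m+\log\log m)+O(1).$$

*(b) If $B=1+1/q$ for an integer $q\ge1$, then*

$$H=\frac{2q(q+1)}{2q+1}\log m+O(\log\log m).$$

*(c) If $B=2$, then $H_{\rm unc}=\frac43\log m+O(\log\log m)$. If $B=1+1/q$ for an integer $q\ge2$, then $H_{\rm unc}=(q+1)\log m+O(\log\log m)$.*

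*The lower bounds hold for all $n$ and $d$, and need only $\sum_tc_t\le B$. The upper bounds hold for all multiples of a dimension that is polynomial in $m$.*

### 3.4 Convergence Guarantee

These protocols can replace the group average in SESGD. Let $f=\frac1n\sum_if_i\ge f^\star$, with each $f_i$ being $L$-smooth. Suppose that worker $i$ has unbiased stochastic gradients of $f_i$ with second moment at most $M^2$. From a common starting point, iterate $x_{t+1}=\widetilde W_t(x_t-\eta g_t)$, where $g_t$ stacks these gradients and the relabelings are independent. Let $\bar x_t$ be the mean model.

**Corollary 1.** *If $\rho\le1/m<1$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2(f(\bar x_0)-f^\star)}{\eta T}+\frac{\eta^2L^2M^2}{(\sqrt m-1)^2}+\eta LM^2 .$$

The proof is the standard descent argument for decentralized SGD [12].

## 4 Results Analysis

**Comparison of handshakes.** Table 1 lists the leading terms. The earlier protocols are run inside groups of size $m$. They compute or closely approximate a group average, which is more than the contraction requires.

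| Traffic | Best earlier protocol known to us | Optimum | Uncoded optimum |
|---|---|---|---|
| $B>2$ | $\log m$ [4, 5] | $\log m$ | $\log m$ |
| $B=2$ | $2\log m$ [2, 3] | $\frac43\log m$ | $\frac43\log m$ |
| $\frac32<B<2$ | $\Theta(m)$ [10] | $2\log m$ | $2\log m$ |
| $B=\frac32$ | $\Theta(m)$ [10] | $\frac{12}5\log m$ | $3\log m$ |
| $\frac43<B<\frac32$ | $\Theta(m)$ [10] | $3\log m$ | $3\log m$ |
| $B=\frac43$ | $\Theta(m)$ [10] | $\frac{24}7\log m$ | $4\log m$ |

*Table 1: Handshakes needed to match the contraction of SESGD.*

For $B>2$, the upper bound is essentially that of the classical hybrid algorithm. Theorem 1 shows that even its $\log\log m$ term is necessary, although inexactness and coding are allowed.

**Numerical precision.** Traffic counts real numbers. As in [10], going below traffic $2$ relies on cancellation with a small parameter. The uncoded protocols use coefficients of size $O(\sqrt m)$, the largest coming from the division in (1). We prove no conditioning bound for the coded protocols with $q\ge2$.

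**Scope.** The results are asymptotic, and we report no experiments. The lower bounds concern one averaging step. They do not cover nonlinear compression or methods that carry auxiliary state between steps.

## 5 Conclusion

For one-port linear non-expansive averaging, we determined the leading term of the number of handshakes needed to match Shuffle-Exchange at every fixed traffic level above one vector. At the traffic of Ring-AllReduce, the optimum is one third below that of recursive halving and doubling. At every lower budget above one vector it remains logarithmic, and its coefficient rises in steps.

## Broader Impact

This work is theoretical. Its bounds may help designers of training systems judge how much latency a saving in bandwidth must cost.

## References

[1] X. Yang et al. Shuffle-Exchange Brings Faster: Reduce the Idle Time During Communication for Decentralized Neural Network Training. arXiv:2007.00433, 2020.

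[2] R. Thakur, R. Rabenseifner, W. Gropp. Optimization of collective communication operations in MPICH. *Int. J. High Perform. Comput. Appl.*, 2005.

[3] J. L. Träff. Optimal, non-pipelined reduce-scatter and allreduce algorithms. arXiv:2410.14234, 2024.

[4] R. van de Geijn. On global combine operations. *J. Parallel Distrib. Comput.*, 1994.

[5] D. Kolmakov, X. Zhang. A generalization of the allreduce operation. arXiv:2004.09362, 2020.

[6] B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, W. Yin. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.

[7] P. Patarasuk, X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *J. Parallel Distrib. Comput.*, 2009.

[8] Y. Zhou, H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482, 2026.

[9] A. Czumaj, L. Gąsieniec, A. Pelc. Time and cost trade-offs in gossiping. *SIAM J. Discrete Math.*, 1998.

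[10] S. Munim, A. Ramamoorthy. Communication-efficient distributed training via ring-based coded approximate All-Reduce. arXiv:2609.23898, 2026.

[11] M. Ryabinin, E. Gorbunov, V. Plokhotnyuk, G. Pekhimenko. Moshpit SGD: Communication-efficient decentralized training on heterogeneous unreliable devices. *NeurIPS*, 2021.

[12] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

[13] J. Bruck, C.-T. Ho, S. Kipnis, E. Upfal, D. Weathersby. Efficient algorithms for all-to-all communications in multiport message-passing systems. *IEEE Trans. Parallel Distrib. Syst.*, 1997.

[14] R. Koetter, M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 2003.

## Appendix A: Lower Bounds

### A.1 Proof of Lemma 4

**Counting paths.** Charge each path within rounds $s,\dots,t$ to one of its messages whose round $u$ is closest to $\tau$. By the one-port assumption, this message and the set of rounds used determine the path, both forwards and backwards.

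The set contains $u$ and no other round between $\tau$ and $u$ inclusive. So at most $2^{t-s-|u-\tau|}$ paths are charged to the message, and each has width at most the length of the message. Summing over messages gives (2).

**Released and finished data.** Each message and output is a matrix times the worker's input, plus matrices times earlier messages. Expanding, $W_{ij}$ is a sum of one matrix product for each path from $j$ to $i$, plus a local term if $i=j$. The product for a path has rank at most its width. The local term has rank at most $d$.

Define two block-diagonal orthogonal projectors.

- Block $j$ of $A_s$ projects onto the common kernel of the matrices that multiply $x_j$ in the messages $j$ sends before round $s$.
- Block $i$ of $F_t$ projects onto the orthogonal complement of the ranges of the matrices that multiply, in $y_i$, the messages received after round $t$.

Put

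$$\sigma(s)=1-\frac{\operatorname{rank}A_s}{nd},\qquad \beta(t)=\frac{\operatorname{rank}F_t}{nd},\qquad \omega(s)=\sum_{u<s}c_u-\sigma(s).$$

Counting dimensions gives $\omega(s)\ge0$ and $1-\beta(t)\le\sum_{u>t}c_u$. Also $\sigma(1)=0$ and $\beta(h)=1$. Hence, for every round $u$,

$$B\ge\sigma(u)+\omega(u)+c_u+1-\beta(u). \tag{4}$$

**Comparing the two.** We claim that for all $s,t$,

$$\beta(t)-\sigma(s)\le2\sqrt{\rho\,R(s,t)}. \tag{5}$$

Write $A=A_s$, $F=F_t$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/(nd)$. A block-diagonal orthogonal projector $P$ satisfies $\langle PU,U\rangle=\langle PU,PU\rangle=\operatorname{rank}P/(nd)$. Since $WU=U$,

$$\beta(t)=\langle FU,WAU\rangle+\langle FU,W(I-A)U\rangle .$$

Because $\|W\|_{\rm op}\le1$, the second term is at most $\sqrt{\beta(t)\sigma(s)}\le(\beta(t)+\sigma(s))/2$.

The first term equals $\frac1{nd}\sum_{i,j}\operatorname{tr}(FWA)_{ij}$. The projectors annihilate every path that starts before round $s$ or ends after round $t$. Therefore

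$$\sum_{i,j}\operatorname{rank}(FWA)_{ij}\le nd\,R(s,t).$$

Now use $\operatorname{tr}X\le\sqrt{\operatorname{rank}X}\,\|X\|_F$, the Cauchy–Schwarz inequality, and $\|FWA\|_F\le\|W\|_F$. They bound the first term by $\sqrt{\rho R(s,t)}$, which proves (5).

**Summing over cuts.** By (4),

$$\sum_{r=0}^\ell\big(\beta(u_{r+1})-\sigma(u_r)\big)=1+\sum_{r=1}^\ell\big(\beta(u_r)-\sigma(u_r)\big)\ge1-\ell(B-1)+\sum_{r=1}^\ell\big(c_{u_r}+\omega(u_r)\big).$$

Applying (5) to each term on the left gives

$$1-\ell(B-1)+\sum_{r=1}^\ell\big(c_{u_r}+\omega(u_r)\big)\le2\sum_{r=0}^\ell\sqrt{\rho R(u_r,u_{r+1})}. \tag{6}$$

This implies (3). ∎

In the rest of this appendix $\rho\le1/m$. We append $O(1)$ idle rounds whenever divisibility is needed.

### A.2 Lower Bound in Theorem 1(a)

Let $p=\lceil1/(B-1)\rceil$ and $h=p\lambda+1$. Apply (3) with $\ell=p-1$ and $u_r=r\lambda+1$.

Since $\sum_\tau\psi(\tau)\le3B$, each interval $[u_r,u_{r+1}]$ contains a round $\tau$ with $\psi(\tau)\le3B/(\lambda+1)$. By (2),

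$$0<1-(p-1)(B-1)\le2p\sqrt{\frac1m\Big(1+\frac{3B\,2^\lambda}{\lambda+1}\Big)} .$$

Thus $2^\lambda/(\lambda+1)=\Omega(m)$, and so $\lambda\ge\log m+\log\log m-O(1)$. ∎

### A.3 Lower Bound in Theorem 1(b)

Let $B=1+1/q$ and $h-1=(q+1)\lambda=q\Lambda$, with $\lambda$ and $\Lambda$ integers. Put $\tau_r=r\lambda+1$ and $\Psi=\max_{1\le r\le q}\psi(\tau_r)$.

**Traffic near each $\tau_r$ is small.** Fix $r\in\{1,\dots,q\}$ and a round $u$, and let $w=|u-\tau_r|$. Apply (3) to the $q$ rounds $\tau_1,\dots,\tau_q$, with $\tau_r$ replaced by $u$. The constant $1-q(B-1)$ is zero.

Each of the $q+1$ intervals is contained in an interval $[s,t]$ that has $t-s\le\lambda+w$ and contains one of $\tau_1,\dots,\tau_q$. Since $R$ is monotone under inclusion, (2) gives

$$c_u\le2(q+1)\,2^{w/2}\sqrt{(1+2^\lambda\Psi)/m}.$$

Multiply by $2^{-w}$ and sum over $u$. Using $\sum_{w\in\mathbb Z}2^{-|w|/2}<6$, we get

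$$\Psi\le12(q+1)\sqrt{(1+2^\lambda\Psi)/m}.$$

Solving this quadratic inequality yields

$$\Psi=O\big(m^{-1/2}+2^\lambda/m\big). \tag{7}$$

**Small traffic slows the mixing.** Apply (3) again, now with $\ell=q-1$ and $u_r=r\Lambda+1$. For $1\le r\le q$, the interval $[u_{r-1},u_r]$ contains $\tau_r$, because $\frac{r-1}q\le\frac r{q+1}\le\frac rq$. Hence

$$\frac1q\le2q\sqrt{(1+2^\Lambda\Psi)/m},$$

and so $2^\Lambda\Psi=\Omega(m)$.

Together with (7), either $2^\Lambda=\Omega(m^{3/2})$ or $2^{\Lambda+\lambda}=\Omega(m^2)$. Therefore

$$h\ge\min\Big\{\frac{3q}2,\ \frac{2q(q+1)}{2q+1}\Big\}\log m-O(1).$$

The second entry is the smaller one for every $q\ge1$. ∎

### A.4 Lower Bounds in Theorem 1(c)

The case $B=2$ follows from (b). Let $B=1+1/q$ with $q\ge2$, and let the protocol be uncoded.

Take $A_s$ to be the projector onto the (worker, coordinate) pairs that send nothing before round $s$. Take $F_t$ to be the projector onto the pairs that receive nothing after round $t$. These projectors have every property used in A.1, so (4)–(6) hold for them. We claim that

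$$\beta(u)\le h\big(\omega(u)+c_u\big)+\sqrt{(h+1)\rho}. \tag{8}$$

For each pair that sends something, mark one earliest number it sends. At most $nd(\omega(u)+c_u)$ unmarked numbers are sent up to round $u$.

Within one coordinate, a path of marked numbers is determined by its starting worker and its length. So an input reaches at most $h+1$ workers along marked paths. An unmarked number followed by marked ones reaches at most $h$ workers.

Consider the $nd\,\beta(u)$ pairs that receive nothing after round $u$. At most $h\,nd(\omega(u)+c_u)$ of them are reached by a path containing an unmarked number, as one sees by taking the last such number on the path. The rows of $W$ for the other pairs have at most $(h+1)nd$ nonzero entries in total, and each row sums to $1$. By Cauchy–Schwarz, there are at most $\sqrt{(h+1)nd}\,\|W\|_F$ such rows. This proves (8).

Now let $h=(q+1)\lambda+1$, $\tau_r=r\lambda+1$, and

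$$\varepsilon=2(q+1)\sqrt{(1+B2^\lambda)/m}.$$

Use (2) with $\psi\le B$. Inequality (6) at $\tau_1,\dots,\tau_q$ gives $\omega(\tau_q)+c_{\tau_q}\le\varepsilon$. Inequality (5) on $[\tau_q,h]$ gives $\sigma(\tau_q)\ge1-\varepsilon$. Then (4) gives $\beta(\tau_q)\ge1-\varepsilon-1/q\ge\frac12-\varepsilon$. By (8),

$$\tfrac12\le(h+1)\varepsilon+\sqrt{(h+1)/m}.$$

If $h>(q+1)\log m$, there is nothing to prove. Otherwise $\varepsilon=\Omega(1/\log m)$, and so $\lambda\ge\log m-2\log\log m-O(1)$. ∎

## Appendix B: Protocols

### B.1 Proof of Lemma 2

**Stochasticity.** Expanding (1) gives

$$z'=\frac1\mu\sum_{j=0}^{S-1}(1-\delta)^{S-1-j}x_j .$$

In every class, $z'$ is thus a convex combination of the ring's inputs, with weights at most $1/\mu$. It follows that all outputs are convex combinations of inputs.

In an exchange, $v_S-v_0$ equals both $\delta\sum_j(x_j-y_j)$ and $\delta\mu(z'-z)$. Hence

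$$\sum_jy_j+\mu z'=\sum_jx_j+\mu z .$$

Steps 1 and 3 give the same identity in class $0$. The sum of $z'$ over the rings of a class equals the sum of $z$ over the rings of the next class. Adding the identities of all rings shows that the total is preserved. So the matrix of each coordinate is nonnegative and doubly stochastic.

**Mixing.** For $j\le S$ we have $1-(1-\delta)^j\le N^{-1/2}\le\frac12$. Thus $1-\mu/S\le N^{-1/2}$ and $\mu\ge S/2$.

Because subset sums are distinct, each $z$ is the uniform average of $z'$ over $2^{a+\lambda}$ distinct rings. Its weights are at most $2/N$, so its weight vector has norm at most $\sqrt{2/N}$. Every output is $(1-\theta)z$ plus $\theta$ times a convex combination, with $0\le\theta\le N^{-1/2}$. Each row therefore has squared norm at most $(1+\sqrt2)^2/N<6/N$.

**Cost.** All messages of a round follow a single shift of $\Gamma$. The translated copies therefore respect the one-port rule together. The message length divided by $d$ equals the fraction of workers that send in the scalar protocol. These fractions do not depend on $G$, and they add up as follows.

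- There are $p+1$ ring passes, each with at most $S$ rounds of fraction $1/(pS)$. They cost at most $1+1/p$.
- There are $2p$ tree stages, each costing less than $1/(pS)$. They cost at most $2/S$.
- There are at most $p(\lambda+1)$ leader rounds, of fraction $2^{-a}/(pS)$. They cost at most $1/S$.

The same list gives the number of rounds. ∎

### B.2 Proof of Lemma 3

Worker $(r,k,v)$ has class $r$ and index $k$. A class has $N=K2^\lambda$ workers. We describe the protocol for $K$ coordinates, indexed by $\mathbb Z_K$. The full protocol has $d=qK$ and runs $q$ copies with rotated class labels.

The last component of the shift, written $e$, cycles through the unit vectors of $\mathbb Z_2^\lambda$ and advances in every round. This gives the claim about subset sums.

**Passes.** A *pass* has a profile $(w_1,w_2,\dots)$ with sum $K-1$. In its $t$-th round, each worker of one class sends $w_t$ numbers along the shift $(0,w_t,e)$. We use two standard circulant routings [3, 13].

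*All-gather* is possible if $w_t\le P_t:=1+\sum_{u<t}w_u$ for all $t$. Before round $t$, index $k$ holds coordinates $k,k-1,\dots,k-P_t+1$. It receives the next $w_t$ coordinates from index $k-w_t$, which holds them because $w_t\le P_t$. At the end, every worker holds a copy of every coordinate.

*Reduce-scatter* is possible if $w_t\le Q_t:=1+\sum_{u>t}w_u$ for all $t$. Before round $t$, index $k$ holds partial sums for coordinates $k,\dots,k+Q_t+w_t-1$. It sends the last $w_t$ of them to index $k+w_t$. That worker retains these coordinates because $w_t\le Q_t$, and adds what it receives. At the end, the values held at index $k$ sum, over $v$, to the class total of coordinate $k$.

For $K=2^b$ we use the following profiles.

- The first pass uses $(2^{b-1},\dots,2,1)$, which allows reduce-scatter.
- The last pass uses $(1,2,\dots,2^{b-1})$, which allows all-gather.
- A middle pass uses $(1,2,\dots,2^{b-2},2^{b-2},\dots,2,1,1)$, which allows both.

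For $K=2^b+1$, append a $1$ to each profile. For $K=2^b$, append an idle round with nominal shift $(0,1,e)$.

**Schedule.** Class $0$ performs a reduce-scatter. It then sums over $v$ in $\lambda$ rounds with shifts $(0,0,e)$, and divides by $N$. Every worker of index $k$ now holds coordinate $k$ of the class mean $z_1$. One round with shift $(1,0,e)$ hands these values to the next class.

For $r=1,\dots,q-1$, class $r$ receives $z_r$ and performs the middle pass described below. It sums over $v$ and hands on a vector $z_{r+1}$ in the same way. Finally, class $0$ receives $z_q$, all-gathers it, and outputs it.

**The middle pass.** Write $z=z_r$ and $z'=z_{r+1}$. Each worker has $K$ incoming numbers: the source value $(-1)^{v_1}z[k]$ and the $K-1$ numbers it receives. It has $K$ outgoing numbers: the $K-1$ numbers it sends and one final sink value.

Each outgoing number is a linear combination of the earlier incoming numbers, plus one entry of a local injection $\xi_i\in\mathbb R^K$. All workers use the same coefficients $\theta$. The incoming vector of worker $i$ has the form

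$$X_iz+\sum_jY_{ij}\xi_j .$$

Flipping $v_1$ preserves the schedule and negates every source. So $z$ cancels when the sinks are summed over $v$, and the vector of these $K$ sums has the form $\sum_jT_j\xi_j$.

All these $K\times K$ matrices are polynomial in $\theta$. The all-gather coefficients make every $X_i$ a signed permutation matrix. The reduce-scatter coefficients make every $T_j$ a permutation matrix. Hence $\prod_i\det X_i\prod_j\det T_j$ is a nonzero polynomial, and we fix a real $\theta$ at which it does not vanish. This is the generic-coefficient argument of Koetter and Médard [14].

**Exact correction.** Put $E_{ij}=X_i^{-1}Y_{ij}$. Choose matrices $C_j$ that solve

$$T_jC_j+\delta\sum_i\big(E_{ij}C_j-E_{ji}C_i\big)=I\quad\text{for all } j. \tag{9}$$

This square linear system is nonsingular at $\delta=0$. So it has a solution for small $\delta>0$, and $C_j\to T_j^{-1}$ as $\delta\to0$.

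Worker $j$ injects $\xi_j=\delta C_jx_j$. Worker $i$ applies $X_i^{-1}$ to its incoming vector and subtracts $\delta\sum_jE_{ij}C_jx_i$, which it can compute locally. The summed sinks are divided by $\delta N$. This gives

$$y_i=z+\delta\sum_jE_{ij}C_j(x_j-x_i),\qquad z'=\frac1N\sum_jT_jC_jx_j .$$

By (9),

$$\sum_iy_i+Nz'=\sum_ix_i+Nz .$$

These identities telescope over the classes, so $U^\top W=U^\top$. If $z$ and all $x_j$ equal one vector, then so does each $y_i$, and the identity shows that $z'$ does too. Hence $WU=U$.

**Non-expansiveness.** As $\delta\to0$, $W$ tends to the matrix $W_0$ that gives each class the mean of the preceding class. This matrix is normal, and $\rho(W_0)=1/N$. Its eigenvalues are $0$ and the $q$-th roots of unity, and its eigenspace for $1$ is the consensus space.

Let $\alpha=N^{-1/2}$, and replace each output $y_i$ by $(1-\alpha)y_i+\alpha x_i$. The limit $(1-\alpha)W_0+\alpha I$ has norm strictly below $1$ on the orthogonal complement of consensus. It has $\rho\le4/N$ by the triangle inequality.

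For small $\delta>0$, the modified protocol fixes consensus, preserves its orthogonal complement, and contracts that complement. It therefore satisfies Assumption 3, with $\rho\le5/N$. For $q=1$ there is no middle pass, so the protocol is uncoded and its matrix is nonnegative.

**Cost.** The number of rounds is

$$2(b+1)+2b(q-1)+q(\lambda+1)=q(\lambda+2b+1)+2 .$$

In each round a worker sends for only one of the $q$ copies. For both values of $K$, a pass round has normalized length at most $w_t/(q2^b)$, where $w_t$ comes from the extended profile, whose sum is $2^b$. So the $q+1$ passes cost at most $(q+1)/q$. Each of the other $q(\lambda+1)$ rounds costs at most $1/(q2^b)$. ∎

### B.3 Upper Bounds in Theorem 1

**Covering $n$ workers.** Suppose we have protocols with $\rho\le1/(2m)$ on blocks of $gk$ and $g(k+1)$ workers, where $g\le m/2$ and $gk^2\le m^2$. Every integer at least $k^2$ is a sum of copies of $k$ and $k+1$. So such blocks cover all but fewer than $g$ of the $n\ge m^2$ workers.

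The remaining workers keep their inputs. The whole protocol then has $\rho\le1/(2m)+g/n\le1/m$. We repeat the coordinates of each protocol to reach a common dimension, which is polynomial in $m$ in both constructions below.

**Part (a).** Let $p=\lceil1/(B-1)\rceil$, so that $B>1+1/p$. Choose a constant $S\ge48p$ with $1+1/p+5/S\le B$. Put

$$a=\lceil\log\log m\rceil,\qquad a+\lambda=\lceil\log(12m/S)\rceil .$$

Then $2^a\ge\lambda+1$. Apply Lemma 2 with $G=\mathbb Z_2^\lambda$, the unit vectors in cyclic order as shifts, and ring lengths $S$ and $S+1$. Both protocols have $\rho\le1/(2m)$. The covering argument applies with $k=S$ and $g=p2^{a+\lambda}\le m/2$.

To run the blocks together, allot $S+1$ rounds to every ring pass. The sending fractions in B.1 decrease with the ring length, so the traffic is at most

$$\frac{(p+1)(S+1)}{pS}+\frac3S\le B .$$

The number of rounds is $p(\lambda+2a)+O(1)=p(\log m+\log\log m)+O(1)$.

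**Part (b).** Let $B=1+1/q$, and put

$$b=\Big\lceil\frac{\log(14m)}{2q+1}\Big\rceil,\qquad \lambda=2qb,\qquad a=\lceil\log(\lambda+1)\rceil,$$

$$S=6q(q+1),\qquad \varphi=\frac{S(\lambda+1)}{3\cdot2^b}.$$

For large $m$ we have $\varphi<1$. Take $G$ from Lemma 3, and let $\Gamma=\mathbb Z_{q+1}\times\mathbb Z_S\times\mathbb Z_2^a\times G$. Split the coordinates into two sets.

- On a fraction $1-\varphi$, run the protocol of Lemma 3 in each coset of $G$.
- On a fraction $\varphi$, run Relay-Exchange on $\Gamma$ with $p=q+1$.

The first protocol has more than $2q(q+1)b=(q+1)\lambda$ rounds. Use its first $(q+1)\lambda$ shifts as the shifts of Relay-Exchange. In these rounds both protocols have the same partners, so their messages can be concatenated. Insert the other $O(a)$ rounds of Relay-Exchange where they are needed, pausing the first protocol. The total is

$$h=2q(q+1)b+O(\log b)=\frac{2q(q+1)}{2q+1}\log m+O(\log\log m).$$

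Relay-Exchange has traffic at most $1+\frac1{q+1}+\frac3S=B-\frac3S$. The combined traffic, also with both values of $K$ side by side, is therefore at most

$$(1-\varphi)\Big(B+\frac{\lambda+1}{2^b}\Big)+\varphi\Big(B-\frac3S\Big)\le B .$$

The combined matrix is a direct sum, so it satisfies Assumption 3, and

$$\rho\le5\cdot2^{-b-\lambda}+\frac{6\varphi}{S2^{a+\lambda}}\le7\cdot2^{-(2q+1)b}\le\frac1{2m}.$$

Finally, apply the covering argument with $k=2^b$ and $g=q(q+1)S2^{a+\lambda}$. Its conditions hold for large $m$, since

$$g=O\big(m^{2q/(2q+1)}\log m\big),\qquad gk^2=O\big(m^{4/3}\log m\big).$$

**Part (c).** For $q=1$, the protocol of part (b) is uncoded. For $q\ge2$, apply part (a) with any budget strictly between $1+\frac1{q+1}$ and $1+\frac1q$. ∎

## Appendix C: Convergence Guarantee

**Proof of Lemma 1.** Since $WJ=JW=J$, the matrix $Z=(W-J)^\top(W-J)$ has trace $d(n\rho-1)$ and vanishes on consensus. Averaging its conjugates over signed coordinate permutations makes every block a multiple of $I_d$. Averaging next over worker permutations gives a multiple of $I-J$. Comparing traces shows that the multiple is $(n\rho-1)/(n-1)$.

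For the converse, sum the assumed inequality over an orthonormal basis of the range of $I-J$. This gives $\mathbb E\rho\le1/m$. ∎

**Proof of Corollary 1.** Let $D_t^2=\mathbb E\|x_t-Jx_t\|^2/n$. The factor in Lemma 1 is at most $1/m$, so Minkowski's inequality gives

$$D_{t+1}\le m^{-1/2}(D_t+\eta M).$$

Since $D_0=0$, we have $D_t\le\eta M/(\sqrt m-1)$ for all $t$.

The protocol preserves the mean, so $\bar x_{t+1}=\bar x_t-\eta\bar g_t$, where $\bar g_t$ is the mean stochastic gradient. Smoothness, unbiasedness and the inequality $-2u^\top v\le-\|u\|^2+\|u-v\|^2$ give

$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\eta2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac\eta2L^2D_t^2+\frac{\eta^2LM^2}2 .$$

Summing over $t$ and dividing by $\eta T/2$ proves the bound. ∎
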